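\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,natbib}

\theoremstyle{plain}
\newtheorem{Theor}{Theorem}[section]
\newtheorem{Lem}[Theor]{Lemma}
\newtheorem{Prop}[Theor]{Proposition}
\newtheorem{Corol}[Theor]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theor]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\RRR}{\mathscr{R}}
\newcommand{\PB}{\mathscr{P}_{\mathbb{B}}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\ve}{\varepsilon}

\title{Sharp separation rates for regularized geometric\\ distribution functions of compactly supported measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
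Konen and Stupfler introduced a family of regularized geometric distribution functions. We determine how well its members can separate, in supremum norm and in the worst case, two probability measures on the unit ball of $\R^d$, $d\ge2$, at Wasserstein distance at least $w$. The separation is of order $w^d$ for the geometric distribution function, and of order $w^{d+2}$ for the regularizers in their numerical work. Given a positive non-decreasing $\psi$, we show that some Lipschitz regularizer vanishing at the origin guarantees the order $w^{(d+2)/2}\psi(w)$ if and only if $\int_0^1\psi(w)^2\,dw/w<\infty$. It can be chosen to satisfy all assumptions of their main theorem. Regularization can thus improve the separation by a power of $w$ when $d\ge3$. In their full class of regularizers, the order $w^{(d+1)/2}\psi(w)$ can be guaranteed if and only if $\psi(0+)=0$. Finally, no linear, translation- and orthogonal-equivariant distribution function with values in the unit ball guarantees more than the order $w^{d/2}\sqrt{\log(e/w)}$, and the exponent $d/2$ is optimal.
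\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

The geometric quantiles of \citet{Cha96} are obtained by inverting the geometric distribution function, which is the convolution of a probability measure $P$ on $\R^d$ with the kernel $x/\|x\|$. This kernel is discontinuous at the origin. \citet{KS26} therefore proposed to work with
\[
F_P^\rr=K_\rr*P,\qquad K_\rr(x)=\rr(\|x\|)\frac{x}{\|x\|},\qquad K_\rr(0)=0,
\]
for a regularizer $\rr$ in the class
\[
\RRR=\Big\{\rr\in C^1([0,\infty)):\ \rr'\ge0,\ \ \rr>0\text{ on }(0,\infty),\ \ \lim_{s\to\infty}\rr(s)=1\Big\}.
\]
The geometric case is $\rr\equiv1$. Their main result (Theorem~1.1 there) assumes that
\begin{equation}\label{eq:KS}
\rr\in\RRR\text{ is Lipschitz and strictly increasing, and }\rr(0)=\rr'(0)=0 .
\end{equation}
Then $F_P^\rr$ is a homeomorphism onto the open unit ball for every $P$. Its inverse $Q_P^\rr$, the $\rr$-quantile map, has asymptotically normal sample versions without any moment condition. They also proved a universality theorem (Theorem~2.5 there). On suitable classes of absolutely continuous measures, such as those with a bounded density, every distribution function that is linear in $P$, translation- and orthogonal-equivariant and valued in the closed unit ball equals $F_P^\rr$ for some measurable $\rr:(0,\infty)\to[-1,1]$.

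These results do not say how much of $P$ remains visible in $F_P^\rr$. The geometric distribution function determines $P$ \citep{Kol97}, and $P$ is recovered from it by a possibly non-local differential operator of order $d$ \citep{Kon25}. One may expect that removing the singularity of the kernel can only make this recovery less stable. Indeed, \citet[Section~4]{KS26} infer from planar examples that geometric quantiles should give more powerful tests of symmetry than regularized ones.

Stability questions of this kind have been studied for other distances, usually by bounding the Wasserstein distance by a power of the distance at hand. For maximum mean discrepancies with bounded kernels, \citet{VG23} showed that on a ball this power is at most $2/d$. For the max-sliced Wasserstein distance on a ball, \citet{BG24} obtained the power $2/(d+2)$, and \citet{NWS26} proved it optimal; see also \citet{Zig26}. We are not aware of corresponding results for $F_P^\rr$. Here the test functions are the translates of a single vector field, and we optimize over that field.

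\subsection{Contribution of this paper}

Throughout, $d\ge2$. We write $\PB$ for the set of probability measures on the closed unit ball of $\R^d$, and $W$ for the Wasserstein distance of order one. Let
\[
D_\rr(P,P')=\sup_{x\in\R^d}\|F_P^\rr(x)-F_{P'}^\rr(x)\|,
\]
and define the \emph{separation rate} of $\rr$ by
\[
\delta_\rr(w)=\inf\big\{D_\rr(P,P'):\ P,P'\in\PB,\ W(P,P')\ge w\big\},\qquad 0<w\le1 .
\]
This function is non-decreasing, and larger values are better: $\delta_\rr(w)\gtrsim w^a$ means that $W\lesssim D_\rr^{1/a}$ on $\PB$. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d$ and on fixed objects such as $\rr$. They never depend on $w$ or on the measures.

To measure the strength of the regularization, let for integers $k\ge1$
\[
\RRR_k=\Big\{\rr\in\RRR:\ K_\rr\in C^k(\R^d),\ \ \nabla^kK_\rr\text{ is bounded},\ \ \int_{\R^d}\frac{\|\nabla^kK_\rr(x)\|^2}{(1+\|x\|)^{d-1}}\,dx<\infty\Big\}.
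\]
If $\rr\in\RRR_k$, then $F_P^\rr$ is of class $C^k$ for every $P$. For $s>0$ and $\theta\in\Sp$ we have
\begin{equation}\label{eq:Jac}
\nabla K_\rr(s\theta)=\rr'(s)\,\theta\theta^T+\frac{\rr(s)}{s}\,({\rm I}_d-\theta\theta^T).
\end{equation}
Since $\int_0^\infty\rr'\le1$, it follows that $\RRR_1$ consists exactly of the Lipschitz $\rr\in\RRR$ with $\rr(0)=0$. In particular, it contains every $\rr$ satisfying \eqref{eq:KS}. The next theorem collects the results of Sections~\ref{sec:Smooth} to~\ref{sec:Univ}.

\begin{Theor}\label{TheorSummary}
Let $d\ge2$, and let $\psi:(0,1]\to(0,\infty)$ be non-decreasing.
\begin{enumerate}[label=(\roman*)]
\item For $\rr\equiv1$ we have $\delta_\rr(w)\asymp w^d$. For $\rr_\beta(s)=1-(1+s)^{-\beta}$, with $\beta>0$, we have $\delta_{\rr_\beta}(w)\asymp w^{d+2}$.
\item Let $k\ge1$. There exists $\rr\in\RRR_k$ with $\delta_\rr(w)\gtrsim w^{k+d/2}\psi(w)$ if and only if
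\begin{equation}\label{eq:Dini}
\int_0^1\psi(w)^2\,\frac{dw}{w}<\infty .
\end{equation}
In that case, $\rr$ can be chosen to satisfy \eqref{eq:KS}, with $\int_0^\infty(1-\rr)$ arbitrarily small.
\item There exists $\rr\in\RRR$ with $\delta_\rr(w)\gtrsim w^{(d+1)/2}\psi(w)$ if and only if $\psi(0+)=0$.
\item Every measurable $\rr:(0,\infty)\to[-1,1]$ satisfies $\delta_\rr(w)\le C_d\,w^{d/2}\sqrt{\log(e/w)}$. Some such $\rr$ satisfies $\delta_\rr(w)\gtrsim w^{d/2}$ if $d\ge3$, and $\delta_\rr(w)\gtrsim w/\sqrt{\log(e/w)}$ if $d=2$.
\end{enumerate}
\end{Theor}

Part (ii) is the main result. It shows that whether regularization must cost separation depends on the dimension. In the plane, every regularizer satisfying \eqref{eq:KS} has $\delta_\rr(w)=o(w^2)$ (Theorem~\ref{TheorCk}), and is thus worse than $\rr\equiv1$. When $d\ge3$, some regularizers satisfying \eqref{eq:KS} are better than $\rr\equiv1$ by a power of $w$. They give $W\lesssim D_\rr^{\gamma}$ on $\PB$ for every $\gamma<2/(d+2)$, whereas the geometric exponent is $1/d$. One can even make all the $F_P^\rr$ of class $C^k$, for any $k<d/2$, and still gain a power of $w$.

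By the universality theorem, part (iv) limits what any linear equivariant distribution function can achieve. It is the only part that is not sharp, since a logarithmic gap remains.

Section~\ref{sec:General} contains two general bounds on $\delta_\rr$. Section~\ref{sec:Stat} transfers part (ii) to quantile maps and draws consequences for confidence sets. All proofs are in the appendix.

\section{Identifiability and two general bounds}\label{sec:General}

We write $B(x,s)$ for closed balls, $\hat f(\xi)=\int e^{-i\ps{\xi}{z}}f(z)\,dz$ for the Fourier transform, and $f_\lambda=\lambda^df(\lambda\,\cdot)$ for the dilations of a function on $\R^d$. The first result implies that $D_\rr$ is a metric on $\PB$ for every $\rr\in\RRR$.

\begin{Prop}\label{PropInj}
Let $\rr\in\RRR$, and let $\mu$ be a compactly supported Schwartz distribution. If $K_\rr*\mu=0$, then $\mu=0$.
\end{Prop}

The assumption on the support cannot simply be dropped, even under \eqref{eq:KS}. The obstruction is a gap in the spectrum of the kernel, as for the kernel embeddings of \citet{Sri10}.

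\begin{Example}
Let $h$ be the square of a non-zero, real, odd Schwartz function on $\R$ with spectrum in $[-1/2,1/2]$, and let $\Gamma(t)=\int_0^th$. Then $\int_{\Sp}u\,\Gamma(\ps ux)\,du=K_\rr(x)$, where $\rr(0)=0$ and $\rr'(s)=\int_{\Sp}u_1^2h(su_1)\,du$. This derivative is bounded and vanishes at $0$. It is positive elsewhere because $h$ is analytic. So \eqref{eq:KS} holds once $h$ is multiplied by a suitable constant. The spectrum of $K_\rr$ lies in $B(0,1)$.

Let $P$ have a radial Schwartz density $p$ with spectrum in $B(0,1)$, and let $P'$ have density $p(z)(1+\sin3z_1)$. The spectrum of $P-P'$ lies in $\{\|\xi\|\ge2\}$. Hence the spherical law $P$ and the asymmetric law $P'$ have the same $\rr$-distribution function and the same $\rr$-quantiles.
\end{Example}

The Fourier transform of a rough radial kernel typically vanishes on many spheres, so one cannot divide by it. For measures in $\PB$, it is enough to control it on the spheres of large integer radius.

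\begin{Prop}\label{PropLower}
Let $m:[0,\infty)\to(0,\infty)$ be such that $(1+t)m(t)$ is non-increasing and $(1+t)^Am(t)$ is non-decreasing for some $A$. Let $\rr\in\RRR$ be such that $K_\rr=S+G$, where $S\in C^\infty(\R^d)$ and $G$ is bounded and compactly supported. Assume that $\|\hat G(n\theta)\|\gtrsim m(n)$ for all $\theta\in\Sp$ and all large integers $n$. Then there exist $R,c>0$ such that
\[
\sup_{\|x\|\le R}\|F_P^\rr(x)-F_{P'}^\rr(x)\|\ge c\,m(1/w)
\]
for all $w\in(0,1]$ and all $P,P'\in\PB$ with $W(P,P')\ge w$.
\end{Prop}

In the other direction, fix a non-zero radial $\omega\in C^\infty(\R^d)$, supported in $B(0,1/4)$, with $\int\omega=0$. The size of $K_\rr$ at frequency $\lambda$ is measured by
\[
E_\rr(\lambda)^2=\int_{\R^d}\frac{\|K_\rr*\omega_\lambda(x)\|^2}{(1+\|x\|)^{d-1}}\,dx .
\]

\begin{Prop}\label{PropUpper}
Let $U$ be the uniform distribution on the unit ball. There exist $c,C>0$, depending only on $d$ and $\omega$, such that for every $\rr\in\RRR$ and every integer $\lambda\ge1$, some absolutely continuous $P'\in\PB$ satisfies
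\[
W(U,P')\ge c/\lambda\qquad\text{and}\qquad D_\rr(U,P')\le C\lambda^{-d/2}E_\rr(\lambda).
\]
\end{Prop}

The measure $P'$ is a perturbation of $U$ by about $\lambda^d$ bumps. Random signs and a union bound would lose a factor $\sqrt{\log\lambda}$, which would destroy the criterion \eqref{eq:Dini}. We use instead the Gaussian measure method of \citet{Glu89} and \citet{Gia97} from discrepancy theory, together with the correlation inequality of \citet{Roy14}.

\section{Smooth regularizers}\label{sec:Smooth}

For a smooth regularizer, the rate is decided by the first even term of its Taylor expansion at the origin.

\begin{Theor}\label{TheorSmooth}
Let $\rr\in\RRR$ be of class $C^\infty$ on $[0,\infty)$, with $\rr^{(j)}(s)=O(s^{-j})$ as $s\to\infty$ for every $j$. Assume that there is a smallest integer $p\ge0$ with $\rr^{(2p)}(0)\neq0$. Then $\delta_\rr(w)\asymp w^{d+2p}$.
\end{Theor}

The geometric case has $p=0$, and the exponent $d$ agrees with the order of the operator in \citet{Kon25}. The regularizers $\rr_\beta$ used in the figures of \citet{KS26} have $p=1$. This gives Theorem~\ref{TheorSummary}(i). Among the regularizers of Theorem~\ref{TheorSmooth}, the condition $\rr(0)=0$ always costs at least a factor $w^2$.

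\section{Optimal regularizers}\label{sec:Opt}

This loss can be avoided. An irregularity of $\rr$ at the origin affects $K_\rr$ at a single point. An irregularity at a positive radius is spread over a whole sphere, and is therefore much more visible. The regularizers below are $k$ times differentiable, but only just, on an interval of positive radii.

\begin{Theor}\label{TheorCk}
Let $k\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Every $\rr\in\RRR_k$ satisfies $\delta_\rr(w)=o(w^{k+d/2})$ as $w\to0$, and
\[
\int_0^1\Big(\frac{\delta_\rr(w)}{w^{k+d/2}}\Big)^2\,\frac{dw}{w}<\infty .
\]
\item Let $\psi:(0,1]\to(0,\infty)$ be non-decreasing and satisfy \eqref{eq:Dini}, and let $\ve>0$. There exist $\rr\in\RRR_k$, satisfying \eqref{eq:KS} and $\int_0^\infty(1-\rr)\le\ve$, and $R,c>0$ such that
\[
\sup_{\|x\|\le R}\|F_P^\rr(x)-F_{P'}^\rr(x)\|\ge c\,w^{k+d/2}\psi(w)
\]
for all $w\in(0,1]$ and all $P,P'\in\PB$ with $W(P,P')\ge w$.
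\end{enumerate}
\end{Theor}

For instance, the rate $w^{(d+2)/2}(\log(e/w))^{-a}$, with $a\ge0$, can be guaranteed under \eqref{eq:KS} exactly when $a>1/2$. The construction needs a continuous function all of whose Fourier coefficients are large. Such functions were found by \citet{dLKK77}, and we use the version of their theorem due to \citet{Naz98}. The resulting $\rr$ and $c$ are not explicit, so the improvement over $\rr\equiv1$ concerns the regime $w\to0$.

Without the Lipschitz condition, another half power of $w$ is available, and the criterion changes.

\begin{Theor}\label{TheorR}
(i) Every $\rr\in\RRR$ satisfies $\delta_\rr(w)=o(w^{(d+1)/2})$ as $w\to0$. (ii) If $\psi:(0,1]\to(0,\infty)$ is non-decreasing and $\psi(0+)=0$, then some strictly increasing $\rr\in\RRR$ with $\rr(0)=\rr'(0)=0$ satisfies $\delta_\rr(w)\gtrsim w^{(d+1)/2}\psi(w)$.
\end{Theor}

The regularizer in (ii) has steep steps at very large radii, where spheres are nearly flat. The distance $D_\rr$ then detects differences between the probabilities of half-spaces. For half-spaces, the exponent $(d+1)/2$ is familiar from discrepancy theory \citep{Ale90}.

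\section{A limit for all linear distribution functions}\label{sec:Univ}

We now allow every $\rr$ that appears in the universality theorem.

\begin{Theor}\label{TheorUniv}
(i) There exists $C_d$ such that, for every measurable $\rr:(0,\infty)\to[-1,1]$ and every $w\in(0,1]$, there are $P,P'\in\PB$ with continuous densities satisfying
\[
W(P,P')\ge w\qquad\text{and}\qquad D_\rr(P,P')\le C_d\,w^{d/2}\sqrt{\log(e/w)} .
\]
(ii) Some measurable $\rr:(0,\infty)\to[-1,1]$ satisfies $\delta_\rr(w)\gtrsim w^{d/2}$ if $d\ge3$, and $\delta_\rr(w)\gtrsim w/\sqrt{\log(e/w)}$ if $d=2$.
\end{Theor}

The exponent is the one in the bound of \citet{VG23}. Their argument rests on root-$n$ convergence of empirical measures, which is not available here. Indeed, for the $\rr$ in (ii), the distance $D_\rr$ dominates the uniform distance between characteristic functions, in which empirical measures need not converge at all. Our proof superposes thin plates over a separated set of directions, a device used by \citet{NWS26} for the max-sliced distance. A sparse random selection of the plates allows us to control, in addition to ridge functions, all translates of an arbitrary measurable radial kernel.

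\section{Quantile maps and confidence sets}\label{sec:Stat}

By Theorem~5.3 in \citet{KS26}, $Q_P^\rr$ is the inverse of $F_P^\rr$ for every $P$ when $\rr\in\RRR_1$ is strictly increasing, and for every $\rr\in\RRR$ when $P$ is absolutely continuous. The criterion \eqref{eq:Dini} also governs quantiles of non-extreme order.

\begin{Corol}\label{CorQuant}
Let $k\ge1$, and let $\psi:(0,1]\to(0,\infty)$ be non-decreasing. Then \eqref{eq:Dini} holds if and only if there exist a strictly increasing $\rr\in\RRR_k$, $\alpha\in(0,1)$ and $c>0$ such that
\[
\sup_{\|v\|\le\alpha}\|Q_P^\rr(v)-Q_{P'}^\rr(v)\|\ge c\,w^{k+d/2}\psi(w)
\]
for all $w\in(0,1]$ and all $P,P'\in\PB$ with $W(P,P')\ge w$. For $\rr\equiv1$ and any fixed $\alpha\in(0,1)$, there are absolutely continuous such pairs for which the left-hand side is $O(w^d)$.
\end{Corol}

Within $\RRR$, a better separation rate does not increase the order of the sampling error. Let $P_n$ be the empirical measure of $n$ independent observations from $P\in\PB$, and consider the Kolmogorov-type confidence set
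\[
\mathcal C_n=\big\{P'\in\PB:\ D_\rr(P_n,P')\le t/\sqrt n\big\}.
\]

\begin{Corol}\label{CorConf}
There exists $C_d$ such that the following holds for all $\rr\in\RRR$, $t>2C_d$ and $w\in(0,1]$.
\begin{enumerate}[label=(\roman*)]
\item The set $\mathcal C_n$ contains $P$ with probability at least $1-C_d/t$. If $\delta_\rr(w)>2t/\sqrt n$, its $W$-diameter is at most $w$.
\item If $\delta_\rr(w)<t/(2\sqrt n)$, then for some $P\in\PB$ its $W$-diameter is at least $w$ with probability at least $1-2C_d/t$.
\end{enumerate}
\end{Corol}

For fixed $t$, the worst-case diameter is thus of order $n^{-1/(2d)}$ for $\rr\equiv1$, and of order $n^{-1/(2d+4)}$ for $\rr_\beta$. Theorem~\ref{TheorCk}(ii), with $k=1$ and $\psi(w)=1/\log(e/w)$, gives a regularizer satisfying \eqref{eq:KS} for which it is $O\big((n^{-1}\log^2n)^{1/(d+2)}\big)$.

\appendix
\section{Supplementary material -- Proofs}

For a compactly supported signed measure $\mu$ of total mass zero, let $W(\mu)$ be the supremum of $\int f\,d\mu$ over $1$-Lipschitz $f$. Thus $W(P,P')=W(P-P')$. We fix a real even Schwartz function $\eta$ on $\R^d$ with $\int\eta=1$ and with $\hat\eta$ supported in $B(0,1)$.

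We will use the following standard fact. For an even integer $j\ge0$, the field $x\|x\|^{j-1}$ is a multiple of $\nabla\|x\|^{j+1}$. Away from the origin, its Fourier transform therefore equals
\begin{equation}\label{eq:Riesz}
c_{d,j}\,\xi\,\|\xi\|^{-d-j-1},\qquad c_{d,j}\neq0 .
\end{equation}

\subsection{Proofs for Section \ref{sec:General}}

The first lemma is a standard smoothing argument; compare \citet{BG24}.

\begin{Lem}\label{LemSmooth}
There exist $C_0\ge1$ and $c_0>0$, depending only on $d$, with the following property. If $\mu=P-P'$ with $P,P'\in\PB$, and $W(\mu)\ge w$ for some $w\in(0,1]$, then
\[
\int_{\|\xi\|\le C_0/w}\frac{|\hat\mu(\xi)|^2}{(1+\|\xi\|)^2}\,d\xi\ge c_0w^2 .
\]
\end{Lem}

\begin{proof}
Take a $1$-Lipschitz $f$ with $f(0)=0$ and $\int f\,d\mu\ge w$. Multiply it by a fixed cutoff equal to $1$ on $B(0,1)$. The Lipschitz constant and the $H^1$-norm of the new $f$ are bounded in terms of $d$. For $T=C_0/w$ with $C_0$ large, we have $\|f-f*\eta_T\|_\infty\le w/4$. Hence
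\[
\frac w2\le\int f*\eta_T\,d\mu\lesssim\int_{\|\xi\|\le T}|\hat f|\,|\hat\mu|\lesssim\|f\|_{H^1}\Big(\int_{\|\xi\|\le T}\frac{|\hat\mu(\xi)|^2}{(1+\|\xi\|)^2}\,d\xi\Big)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropInj}]
Assume that $\mu\ne0$. Since $\hat\mu$ is entire, $\mu$ has a non-zero moment. Let $j$ be the lowest order of such a moment, and let $\Pi(\partial)=\sum_{|\gamma|=j}\ps{\mu}{z^\gamma}\partial^\gamma/\gamma!$. For $f\in C_c^\infty(\R^d)$ and $t\ge1$,
\[
0=t^{j-d}\ps{K_\rr*\mu}{f(\cdot/t)}=\int K_\rr(tx)\;t^j\ps{\mu}{f(x+\cdot/t)}\,dx .
\]
By Taylor's formula, $t^j\ps{\mu}{f(x+\cdot/t)}$ converges uniformly to $\Pi(\partial)f(x)$ as $t\to\infty$. It also vanishes outside a fixed ball. Since $K_\rr(tx)\to x/\|x\|$ boundedly, we get $\int (x/\|x\|)\,\Pi(\partial)f(x)\,dx=0$ for all $f$. By \eqref{eq:Riesz}, the polynomial $\Pi$ then vanishes away from the origin, a contradiction.
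\end{proof}

\begin{proof}[Proof of Proposition \ref{PropLower}]
We may assume that $A\ge d$. Let $\mu$ be a finite signed measure on $B(0,1)$, and let $\|\mu\|_m^2=\int m(\|\xi\|)^2|\hat\mu(\xi)|^2\,d\xi$.

\smallskip
\emph{Step 1. Reduction to integer radii.} Take a function in $C_c^\infty((-\pi,\pi))$ equal to $1$ on $[-1,1]$, and let $2\pi\kappa$ be its Fourier transform. Expanding its product with $s\mapsto e^{-its}$ in a Fourier series gives $e^{-its}=\sum_{n\in\Z}\kappa(t-n)e^{-ins}$ for $|s|\le1$. Put $s=\ps\theta z$ and integrate against $\mu$. Since $\kappa$ is a Schwartz function, the Cauchy--Schwarz inequality yields
\[
|\hat\mu(t\theta)|^2\lesssim\sum_{n\in\Z}|\kappa(t-n)|\,|\hat\mu(n\theta)|^2 .
\]
The weight $v(t)=m(t)^2(1+t)^{d-1}$ satisfies $v(t)\le v(|n|)(1+|t-n|)^{2A+d}$ for $t\ge0$ and $n\in\Z$. Integrating in polar coordinates, we obtain
\begin{equation}\label{eq:Sampling}
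\|\mu\|_m^2\lesssim\sum_{n\ge0}v(n)\int_{\Sp}|\hat\mu(n\theta)|^2\,d\theta .
\end{equation}

\emph{Step 2. An estimate with a remainder.} The function $h=G*\mu$ is supported in a fixed ball $B(0,R_0)$. If $\chi\in C_c^\infty$ equals $1$ on this ball, then $\hat h=(2\pi)^{-d}\hat\chi*\hat h$. Thus $\|\hat h\|^2\lesssim|\hat\chi|*\|\hat h\|^2$ pointwise. The sum of the surface measures of the spheres of integer radius gives uniformly bounded mass to unit balls. Therefore, for a large fixed $n_0$,
\[
\sum_{n\ge n_0}v(n)\int_{\Sp}|\hat\mu(n\theta)|^2d\theta\lesssim\sum_{n\ge n_0}n^{d-1}\int_{\Sp}\|\hat h(n\theta)\|^2d\theta\lesssim\|\hat h\|_{L^2}^2\lesssim\sup_{B(0,R_0)}\|h\|^2 .
\]
Now $h=K_\rr*\mu-S*\mu$. The quantities $S*\mu(x)$ for $\|x\|\le R_0$, and $\hat\mu(n\theta)$ for $n<n_0$, are integrals against $\mu$ of functions whose derivatives of each order are uniformly bounded on $B(0,2)$. They are thus $O(\|\mu\|_{H^{-A-1}})$. With \eqref{eq:Sampling}, this gives
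\begin{equation}\label{eq:Apriori}
\|\mu\|_m\lesssim\sup_{B(0,R_0)}\|K_\rr*\mu\|+\|\mu\|_{H^{-A-1}}<\infty .
\end{equation}

\emph{Step 3. Removing the remainder.} We claim that $\|\mu\|_m\lesssim\sup_{B(0,R)}\|K_\rr*\mu\|$ for some $R$. Otherwise, there are signed measures $\mu_l$ on $B(0,1)$ with $\|\mu_l\|_m=1$ and $\sup_{B(0,l)}\|K_\rr*\mu_l\|\le1/l$. Since $m(t)\ge m(0)(1+t)^{-A}$, they are bounded in $H^{-A}$. By Rellich's theorem, a subsequence converges in $H^{-A-1}$ to a distribution $\mu$ supported in $B(0,1)$. We have $K_\rr*\mu=0$, so $\mu=0$ by Proposition~\ref{PropInj}. Then \eqref{eq:Apriori} forces $\|\mu_l\|_m\to0$ along the subsequence, a contradiction.

\smallskip
\emph{Step 4. Conclusion.} Let $\mu=P-P'$ and $T=C_0/w$. As $(1+t)m(t)$ is non-increasing, Lemma~\ref{LemSmooth} gives $\|\mu\|_m\ge(1+T)m(T)\sqrt{c_0}\,w\gtrsim m(T)\gtrsim m(1/w)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropUpper}]
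All constants in this proof depend only on $d$ and $\omega$.

\smallskip
\emph{Step 1. The perturbations.} Let $\phi=\omega*\omega$. This function is radial, non-zero, supported in $B(0,1/2)$, and has integral zero. Let $z_1,\dots,z_N$ be the points of $\lambda^{-1}\Z^d\cap B(0,1/2)$, so that $N\asymp\lambda^d$. For $y\in\R^N$, put
\[
\mu_y(z)=\sum_{j=1}^Ny_j\,\phi(\lambda(z-z_j)).
\]
The summands have essentially disjoint supports in $B(0,1)$. Testing against the $O(\lambda)$-Lipschitz function $\sum_j{\rm sign}(y_j)\phi(\lambda(\cdot-z_j))$ gives $W(\mu_y)\gtrsim\lambda^{-d-1}\|y\|_1$. It is therefore enough to find $y$ with
\begin{equation}\label{eq:Goal}
\|y\|_\infty\le1,\qquad\|y\|_1\ge N/10,\qquad\sup_{\R^d}\|K_\rr*\mu_y\|\lesssim\lambda^{-d/2}E_\rr(\lambda),
\end{equation}
and to take $P'=U+c'\mu_y$ for a small constant $c'>0$. If $E_\rr(\lambda)$ is zero or infinite, $y=(1,\dots,1)$ works. We exclude these cases.

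\smallskip
\emph{Step 2. A family of seminorms.} Let $H=K_\rr*\omega_\lambda$ and $J=H*\omega_\lambda$. Then $K_\rr*\mu_y=\lambda^{-d}\sum_jy_jJ(\cdot-z_j)$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Local}
\|J(x)\|^2+\lambda^{-2}\|\nabla J(x)\|^2\lesssim\lambda^d\int_{B(x,1/(4\lambda))}\|H\|^2 .
\end{equation}
Let $e_1$ be the first basis vector. For integers $l\ge0$, put $b_l=\int_{B(le_1,2)}\|H\|^2$. Since $\|H\|$ is radial, averaging over rotations gives $b_l\lesssim(1+l)^{1-d}\int_{|\|x\|-l|\le2}\|H\|^2$. Hence $\sum_lb_l\lesssim E_\rr(\lambda)^2$.

Spherical coordinates provide a smooth map $O$ from $[0,1]^{d-1}$ to the orthogonal group such that the points $O(t)e_1$ cover $\Sp$. As $J$ commutes with orthogonal maps,
\[
\Phi_y(s,t):=O(t)^T(K_\rr*\mu_y)(sO(t)e_1)=\lambda^{-d}\sum_{j=1}^Ny_j\,J\big(se_1-O(t)^Tz_j\big).
\]
For $s\in[l,l+1]$, the points $se_1-O(t)^Tz_j$ are $1/\lambda$-separated and lie in $B(le_1,3/2)$. Their derivatives in $(s,t)$ are bounded independently of $l$. If $Y$ is a standard Gaussian vector in $\R^N$, then \eqref{eq:Local} yields
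\[
\E\|\Phi_Y(s,t)\|^2+\lambda^{-2}\,\E\|\nabla_{s,t}\Phi_Y(s,t)\|^2\lesssim\lambda^{-d}b_l .
\]
Cut $[l,l+1]\times[0,1]^{d-1}$ into $\lambda^d$ cubes of side $1/\lambda$. To each cube associate the seminorm $q(y)=\sup\|\Phi_y\|$, the supremum being taken over the cube. After rescaling to the unit cube, each coordinate of $\Phi_Y$ is a Gaussian process whose standard deviation and $L^2$-Lipschitz constant are $O((\lambda^{-d}b_l)^{1/2})$. Dudley's entropy bound and Gaussian concentration give $\E\,q(Y)^2\lesssim\lambda^{-d}b_l$.

Enumerate the seminorms obtained for all $l$ as $q_1,q_2,\dots$, and let $\sigma$ be a large constant times $\lambda^{-d/2}E_\rr(\lambda)$. We have shown that
\[
\sup_iq_i(y)=\sup_{\R^d}\|K_\rr*\mu_y\|,\qquad\sup_i\E\,q_i(Y)^2\le\sigma^2,\qquad\sum_i\E\,q_i(Y)^2\le\sigma^2N .
\]

\emph{Step 3. The choice of $y$.} Markov's inequality and the bound $1-a\ge e^{-2a}$ for $0\le a\le1/4$ give
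\[
\P[q_i(Y)\le2\sigma]\ge\exp\big(-\E\,q_i(Y)^2/(2\sigma^2)\big).
\]
The inequality of \citet{Roy14} states that $\P[Y\in C\cap C']\ge\P[Y\in C]\,\P[Y\in C']$ for closed, convex, origin-symmetric sets $C$ and $C'$. Iterating it and passing to the limit,
\[
\P\big[\|Y\|_\infty\le1,\ \sup_iq_i(Y)\le2\sigma\big]\ge(0.68)^Ne^{-N/2}>e^{-N}.
\]
On the other hand, the formula for the volume of the $\ell^1$-ball gives
\[
\P\big[\|Y\|_1\le N/10\big]\le(2\pi)^{-N/2}\frac{(N/5)^N}{N!}\le\Big(\frac{e}{5\sqrt{2\pi}}\Big)^N<e^{-N}.
\]
Hence some $y$ satisfies \eqref{eq:Goal}.
\end{proof}

\subsection{Proof of Theorem \ref{TheorSmooth}}

Let $a_j=\rr^{(j)}(0)/j!$. The term $a_js^j$ of the expansion of $\rr$ contributes $a_jx\|x\|^{j-1}$ to $K_\rr$. This is a polynomial when $j$ is odd.

\smallskip
\emph{Step 1. Lower bound.} Let $\chi\in C_c^\infty(\R^d)$ equal $1$ near the origin. Put $G=\chi K_\rr$ and $S=(1-\chi)K_\rr$, and expand $\rr$ to the order $N=d+2p+1$. The remainder contributes to $G$ a compactly supported $C^N$ field, whose Fourier transform is $O(\|\xi\|^{-N})$. The odd terms contribute Schwartz functions. For even $j$, the Fourier transform of $\chi(x)x\|x\|^{j-1}$ differs from \eqref{eq:Riesz} by a function that decreases rapidly at infinity. Thus $\|\hat G(\xi)\|\asymp\|\xi\|^{-d-2p}$ for large $\xi$. Proposition~\ref{PropLower} applies with $m(t)=(1+t)^{-d-2p}$.

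\smallskip
\emph{Step 2. Upper bound.} Let $M=2p+2d$. Take $\omega=\Delta^{M/2}\omega^0$, with $\omega^0$ a non-zero smooth radial function supported in $B(0,1/4)$. Near the origin, $K_\rr$ is the sum of a polynomial of degree less than $2p$ and of $x\|x\|^{2p-1}b(\|x\|)$, with $b$ smooth. Convolution with $\omega_\lambda$ annihilates the polynomial. Hence $\|K_\rr*\omega_\lambda(x)\|\lesssim\lambda^{-2p}$ for $\|x\|\le1/\lambda$.

The same decomposition and the assumption at infinity give $\|\nabla^MK_\rr(x)\|\lesssim\|x\|^{2p-M}$ for all $x\ne0$. Integration by parts then yields $\|K_\rr*\omega_\lambda(x)\|\lesssim\lambda^{-M}\|x\|^{2p-M}$ for $\|x\|\ge1/\lambda$. Altogether,
\[
\|K_\rr*\omega_\lambda(x)\|\lesssim\lambda^{-2p}(1+\lambda\|x\|)^{-2d},\qquad\text{so that}\qquad E_\rr(\lambda)\lesssim\lambda^{-2p-d/2}.
\]
Proposition~\ref{PropUpper} and the monotonicity of $\delta_\rr$ conclude the proof.\qed

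\subsection{Proofs for Section \ref{sec:Opt}}

We use the following theorem of \citet{Naz98}. Let $(f_n)$ be an orthonormal sequence in the real $L^2$ space of a probability space, with $\inf_n\|f_n\|_{L^1}>0$. Then, for every square-summable sequence $a_n>0$, there is a real $f\in L^\infty$ with $|\int ff_n|\ge a_n$ for all $n$.

\begin{Lem}\label{LemCoef}
Let $(a_n)_{n\ge1}$ be positive and square-summable, let $\varphi\in\R$, and let $k\ge0$. There is a real $2\pi$-periodic $f\in C^k(\R)$ such that
\[
\Big|\int_0^{2\pi}f(s)\cos(ns-\varphi)\,ds\Big|\ge a_nn^{-k}\qquad\text{for all }n\ge1 .
\]
\end{Lem}

\begin{proof}
First let $k=0$. Choose $N_1<N_2<\cdots$ with $\sum_{n>N_l}a_n^2\le8^{-l}$. Let $\Lambda$ be the sum over $l\ge1$ of $2^{-l}$ times the Fej\'er kernel of order $2N_l$. Then $\Lambda$ is even and integrable, and its Fourier coefficients satisfy $\Lambda_n\ge2^{-l-1}$ for $1\le n\le N_l$. Hence $(a_n/\Lambda_n)$ is square-summable. Apply Nazarov's theorem to this sequence and to the system $\sqrt2\cos(ns-\varphi)$, and convolve the resulting bounded function with $\Lambda$. The convolution is continuous and has the required property.

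For $k\ge1$, apply the case $k=0$ with phase $\varphi+k\pi/2$. Subtract the mean, and let $f$ be a periodic $k$-fold primitive. The claim follows from $k$ integrations by parts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TheorCk}]
(i) Take $\omega=\Delta^k\omega^0$, with $\omega^0$ as above. Then $\omega=\sum_{|\gamma|=k}\partial^\gamma\omega^\gamma$, where each $\omega^\gamma$ is smooth, supported in $B(0,1/4)$, and has integral zero. Consequently,
\[
K_\rr*\omega_\lambda=\lambda^{-k}\sum_{|\gamma|=k}(\partial^\gamma K_\rr)*\omega^\gamma_\lambda,\qquad\sup_\xi\sum_{j\ge0}|\widehat{\omega^\gamma}(2^{-j}\xi)|^2<\infty .
\]
Plancherel's theorem, applied to the restriction of $\partial^\gamma K_\rr$ to $B(x,2)$, gives
\[
\sum_{j\ge0}4^{jk}\int_{B(x,1)}\|K_\rr*\omega_{2^j}\|^2\lesssim\int_{B(x,2)}\|\nabla^kK_\rr\|^2 .
\]
Integrating against $(1+\|x\|)^{1-d}dx$, we find that $\sum_j4^{jk}E_\rr(2^j)^2<\infty$. Proposition~\ref{PropUpper} thus provides absolutely continuous $P'_j\in\PB$ with
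\begin{equation}\label{eq:Pairs}
W(U,P_j')\ge c\,2^{-j}\qquad\text{and}\qquad\sum_{j\ge0}\big(2^{j(k+d/2)}D_\rr(U,P_j')\big)^2<\infty .
\end{equation}
Both claims follow, since $\delta_\rr(w)\le D_\rr(U,P'_j)$ for $w\le c\,2^{-j}$, and $\delta_\rr\le2$.

\smallskip
(ii) \emph{Step 1. The weight.} Let $\tilde\psi(w)=\sup_{0<v\le1}\psi(v)\min\{1,(w/v)^{1/4}\}$. This function is non-decreasing and dominates $\psi$, and $w^{-1/4}\tilde\psi(w)$ is non-increasing. It satisfies \eqref{eq:Dini}, because
\[
\tilde\psi(2^{-j})^2\le\sqrt2\,\sum_{i=0}^j2^{-(j-i)/2}\psi(2^{-i})^2 .
\]
We may therefore assume that $\psi=\tilde\psi$. Then $m(t)=(1+t)^{-k-d/2}\psi(1/(1+t))$ satisfies the monotonicity conditions of Proposition~\ref{PropLower}, and $m(1/w)\gtrsim w^{k+d/2}\psi(w)$. The sequence $a_n=n^{-1/2}\psi(1/n)$ is square-summable, and $a_n\gtrsim n^{-3/4}$.

\smallskip
\emph{Step 2. The regularizer.} Let $f$ be given by Lemma~\ref{LemCoef} with $\varphi=(d+1)\pi/4$. Take $\zeta\in C_c^\infty((1,\infty))$ with $\sum_{j\in\Z}\zeta(\cdot+2\pi j)=1$. With $b=\ve/3$, put
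\begin{equation}\label{eq:r0}
\rr_0(s)=\frac{s^3}{(b^2+s^2)^{3/2}},\qquad g(s)=s^{(1-d)/2}\zeta(s)f(s),\qquad\rr=\rr_0+\tau g .
\end{equation}
The field $K_{\rr_0}(x)=x\|x\|^2(b^2+\|x\|^2)^{-3/2}$ is smooth, and its derivatives of order $k$ are $O(\|x\|^{-k})$ at infinity. Moreover, $\rr_0'>0$ on $(0,\infty)$ and $\int_0^\infty(1-\rr_0)=2b$. The function $g$ is of class $C^k$, with compact support in $(1,\infty)$. So, for $\tau>0$ small enough, $\rr$ belongs to $\RRR_k$, satisfies \eqref{eq:KS}, and has $\int_0^\infty(1-\rr)\le\ve$.

\smallskip
\emph{Step 3. The Fourier transform.} Let $J_{d/2}$ denote the Bessel function. The formula for the transform of a radial function times a spherical harmonic \citep[Chapter~IV]{SW71} gives
\[
\widehat{K_g}(n\theta)=-i\theta\,(2\pi)^{d/2}\,n^{(1-d)/2}\int_1^\infty\zeta(s)f(s)\sqrt{ns}\,J_{d/2}(ns)\,ds .
\]
For $u\ge1$, Hankel's asymptotic expansion reads
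\[
\sqrt u\,J_{d/2}(u)=\sqrt{2/\pi}\,\cos(u-\varphi)+\sum_{j=1}^ku^{-j}(c_j\cos u+c_j'\sin u)+O(u^{-k-1}).
\]
Since $\zeta f$ is $C^k$ and compactly supported, $k$ integrations by parts show that each term of the sum contributes $O(n^{-k-1})$ to the integral. The remainder also contributes $O(n^{-k-1})$. By the choice of $\zeta$, the leading term contributes $\sqrt{2/\pi}\int_0^{2\pi}f(s)\cos(ns-\varphi)\,ds$. As $a_n\gtrsim n^{-3/4}$, this term dominates for large integers $n$, and
\[
\|\widehat{K_g}(n\theta)\|\gtrsim n^{(1-d)/2}a_nn^{-k}=n^{-k-d/2}\psi(1/n)\ge m(n).
\]
Proposition~\ref{PropLower}, with $S=K_{\rr_0}$ and $G=\tau K_g$, concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TheorR}]
(i) Let $\Omega_\lambda(s)=\rr(s+1/\lambda)-\rr(\max\{s-1/\lambda,0\})$. As $\rr$ is non-decreasing with values in $[0,1]$, we have $\int_0^\infty\Omega_\lambda\le2/\lambda$. As $\rr$ is uniformly continuous, $\sup\Omega_\lambda\to0$. Since $\int\omega=0$,
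\[
\|K_\rr*\omega_\lambda(x)\|\lesssim\sup_{\|z\|\le1/\lambda}\|K_\rr(x-z)-K_\rr(x)\|\lesssim\Omega_\lambda(\|x\|)+\frac1{1+\lambda\|x\|}.
\]
Using polar coordinates and $d\ge2$, we get
\[
E_\rr(\lambda)^2\lesssim\int_0^\infty\Omega_\lambda(s)^2\,ds+\int_0^\infty\frac{\min\{1,s\}}{(1+\lambda s)^2}\,ds=o(\lambda^{-1})+O(\lambda^{-2}\log\lambda).
\]
The claim follows from Proposition~\ref{PropUpper}.

\smallskip
(ii) We may assume that $\psi\le1$. Choose $1=w_0>w_1>\cdots$, tending to $0$, with $\psi(w_j)\le2^{-j}$, and let $T_j=C_0/w_j$. Let $\Theta$ be the distribution function of a smooth probability density supported in $[-1,1]$. Note that $|\widehat{\Theta'}|\ge\cos1>1/2$ on $[-1,1]$. With $\rr_0$ as in \eqref{eq:r0} for $b=1$, define
\[
\rr(s)=\frac12\,\rr_0(s)+\sum_{j\ge1}2^{-j-1}\,\Theta\big(T_j(s-s_j)\big),
\]
where $s_0=0$ and the radii $s_j\ge s_{j-1}+10$ are chosen below. Then $\rr\in\RRR$ is strictly increasing, and $\rr(0)=\rr'(0)=0$.

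Let $w\in(w_j,w_{j-1}]$, and let $\mu=P-P'$ with $P,P'\in\PB$ and $W(\mu)\ge w$. Put
\[
h_\theta(t)=\int\Theta\big(T_j(t-\ps\theta z)\big)\,d\mu(z).
\]
This function vanishes for $|t|\ge2$, and $|\hat h_\theta(\tau)|=|\widehat{\Theta'}(\tau/T_j)|\,|\hat\mu(\tau\theta)|/|\tau|$. With $T=C_0/w\le T_j$, Lemma~\ref{LemSmooth} and Plancherel's theorem give
\[
c_0w^2\le4T^{d-1}\int_{\Sp}\int_0^T|\hat h_\theta(\tau)|^2\,d\tau\,d\theta\lesssim w^{1-d}\sup_{\theta,t}|h_\theta(t)|^2 .
\]
So $|h_\theta(t)|\ge c_1w^{(d+1)/2}$ for some $\theta$ and some $|t|\le2$, where $c_1>0$ depends only on $d$.

Let $x=(s_j+t)\theta$. For $\|z\|\le1$, we have $\|x-z\|=s_j+t-\ps\theta z+O(1/s_j)$ and $(x-z)/\|x-z\|=\theta+O(1/s_j)$. On $[s_j-3,s_j+3]$, all steps but the $j$th are constant, and $\rr_0=1+O(1/s_j)$. Since $\mu$ has total mass zero,
\[
\ps\theta{K_\rr*\mu(x)}=2^{-j-1}h_\theta(t)+O(T_j/s_j),
\]
with a constant that depends only on $\Theta$. Choose $s_j$ so large that this error is at most $2^{-j-2}c_1w_j^{(d+1)/2}$. Then $D_\rr(P,P')\ge2^{-j-2}c_1w^{(d+1)/2}\ge(c_1/8)\,w^{(d+1)/2}\psi(w)$.
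\end{proof}

\subsection{Proof of Theorem \ref{TheorUniv}}

(i) All constants in this part depend only on $d$. Since $D_\rr\le2$, it suffices to construct, for every integer $\lambda\ge\lambda_0(d)$, a pair with $W\gtrsim1/\lambda$ and $D_\rr\lesssim\lambda^{-d/2}\sqrt L$, where $L=\log\lambda$.

\smallskip
\emph{Step 1. Plates.} Let $\mathcal U$ be a maximal $1/\lambda$-separated subset of $\Sp$, so that $|\mathcal U|\asymp\lambda^{d-1}$. Fix a smooth $\chi:\R^d\to[0,1]$, supported in $B(0,1)$ and equal to $1$ on $B(0,1/2)$. Let $\varphi$ be the $d$th derivative of a smooth function that is supported in $[-1,2]$ and equals $t^d/d!$ on $[0,1]$. Thus $\varphi=1$ on $[0,1]$. For $u\in\mathcal U$ and integers $|l|\le2\lambda$, let
\[
p_{u,l}(z)=\chi(z)\,\varphi(\lambda\ps uz-l).
\]
For $\theta\in\Sp$, write $u^\perp=u-\ps u\theta\theta$ and $a(u,\theta)=(1+\lambda\|u^\perp\|)^{-d}$. We claim that, for every measurable $b:\R\to[-1,1]$,
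\begin{equation}\label{eq:Ridge}
\Big|\int p_{u,l}(z)\,b(\ps\theta z)\,dz\Big|\lesssim\frac{a(u,\theta)}\lambda,\qquad\text{and}\qquad\sum_{u\in\mathcal U}a(u,\theta)\lesssim1 .
\end{equation}
Indeed, the integral is over a slab of volume $O(1/\lambda)$. When $\lambda\|u^\perp\|\ge1$, we integrate by parts $d$ times in the direction of $u^\perp$. The factor $b(\ps\theta z)$ is constant in this direction, so the derivatives fall on $\chi$, and we gain $(\lambda\|u^\perp\|)^{-d}$. The second bound holds because $O(2^{j(d-1)})$ points of $\mathcal U$ satisfy $\lambda\|u^\perp\|\le2^j$.

The first bound in \eqref{eq:Ridge} remains true with $\chi p_{u,l}$ in place of $p_{u,l}$. Apply it with $\theta=u'\in\mathcal U$ and the uniformly bounded functions $b(t)=\sum_{l'}\pm\varphi(\lambda t-l')$. As $a$ is symmetric, we get $\sum_{u',l'}|\int p_{u,l}\,p_{u',l'}|\lesssim1/\lambda$. By Schur's test, the Gram matrix of the plates has norm $O(1/\lambda)$. Thus
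\begin{equation}\label{eq:Bessel}
\sum_{u,l}\Big(\int f\,p_{u,l}\Big)^2\lesssim\frac1\lambda\qquad\text{for every measurable }f:\R^d\to[-1,1].
\end{equation}

\emph{Step 2. A sparse random sum.} Let the $y_{u,l}$ be independent symmetric random variables with values in $\{-1,0,1\}$ and $\P[y_{u,l}\ne0]=L/\lambda$. Put $\nu=\sum y_{u,l}\,p_{u,l}$. Each point lies in $O(1)$ plates of a given direction, so $\|\nu\|_\infty+\|\nabla\nu\|_\infty\lesssim\lambda^d$.

Let $|f|\le1$. Then $\int f\nu$ is a sum of independent centred terms of size $O(1/\lambda)$. By \eqref{eq:Bessel}, their total variance is $O(L/\lambda^2)$. Bernstein's inequality gives
\[
\P\Big[\Big|\int f\nu\Big|>AL/\lambda\Big]\le2\lambda^{-cA}\qquad\text{for }A\ge1 .
\]
Also, the number $n_u$ of indices $l$ with $y_{u,l}\ne0$ is binomial with mean at most $5L$. So $\P[n_u>AL]\le e^{-AL}\,\E e^{n_u}\le\lambda^{10-A}$.

Let $\mathcal N$ be a $\lambda^{-d-1}$-net of $B(0,\lambda^{d+1})$ with $O(\lambda^{2d(d+1)})$ points, and take $A$ large. With probability $1-O(1/\lambda)$, we then have
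\begin{equation}\label{eq:Good}
\max_{x\in\mathcal N}\|K_\rr*\nu(x)\|+\Big|\int\nu\Big|\lesssim\frac L\lambda\qquad\text{and}\qquad\max_un_u\lesssim L .
\end{equation}

\emph{Step 3. From the net to $\R^d$.} Assume \eqref{eq:Good}. The field $K_\rr*\nu$ is Lipschitz with constant $O(\|\nabla\nu\|_{L^1})=O(\lambda^d)$. Hence $\|K_\rr*\nu\|\lesssim L/\lambda$ on $B(0,\lambda^{d+1})$.

Now let $x=s\theta$ with $s\ge\lambda^{d+1}$. Write $z=t\theta+z'$ with $z'\perp\theta$. For fixed $z'$, change the variable $t$ into $\tilde t=s-\|x-z\|$. For $|t|\le2$ and $\|z'\|\le1$, we have
\[
\tilde t=t+O(1/s),\qquad\frac{d\tilde t}{dt}=1+O(1/s),\qquad\frac{x-z}{\|x-z\|}=\theta+O(1/s).
\]
Since $\rr(\|x-z\|)=\rr(s-\tilde t)$ exactly, no regularity of $\rr$ is needed to conclude that
\[
K_\rr*\nu(x)=\theta\int\rr(s-\ps\theta z)\,\nu(z)\,dz+O\Big(\frac{\|\nu\|_\infty+\|\nabla\nu\|_\infty}s\Big).
\]
By \eqref{eq:Ridge}, the integral is $O(\lambda^{-1}\sum_un_ua(u,\theta))=O(L/\lambda)$. The error term is $O(1/\lambda)$. Therefore $\sup_{\R^d}\|K_\rr*\nu\|\lesssim L/\lambda$.

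\smallskip
\emph{Step 4. The Wasserstein distance.} Let $V=(L\lambda^{d-2})^{1/2}\ge1$. By independence, for all $z$,
\[
\E\,\nu(z)^2\lesssim V^2,\qquad\E\,\nu(z)^4\lesssim V^4+V^2\lesssim V^4,\qquad\E\|\nabla\nu(z)\|^2\lesssim\lambda^2V^2 .
\]
For $z\in B(0,1/2)$, each direction has a plate equal to $1$ at $z$, so $\E\,\nu(z)^2\gtrsim V^2$. H\"older's inequality then gives $\E|\nu(z)|\gtrsim V$. Thus $\E\|\nu\|_{L^1}\gtrsim V$, while $\E\|\nu\|_{L^1}^2\lesssim V^2$. By the Paley--Zygmund and Markov inequalities, the bounds
\[
\|\nu\|_{L^1}\gtrsim V\qquad\text{and}\qquad\|\nabla\nu\|_{L^1}\lesssim\lambda V
\]
hold together with probability bounded away from zero. For large $\lambda$, some realization satisfies them as well as \eqref{eq:Good}.

Put $\nu_0=\nu-\chi\int\nu/\int\chi$. It has integral zero. Since $|\int\nu|\lesssim L/\lambda=o(V)$, it still satisfies the last two bounds and the conclusion of Step~3. If $|f|\le1$, then $f*\eta_T$ is $O(T)$-Lipschitz. Hence, for every $T>0$,
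\[
\|\nu_0\|_{L^1}\le\|\nu_0-\nu_0*\eta_T\|_{L^1}+\|\nu_0*\eta_T\|_{L^1}\lesssim T^{-1}\|\nabla\nu_0\|_{L^1}+T\,W(\nu_0).
\]
Taking for $T$ a large multiple of $\lambda$, we obtain $W(\nu_0)\gtrsim\|\nu_0\|_{L^1}/\lambda$. Let $P$ and $P'$ have densities proportional to the positive and negative parts of $\nu_0$. Then $P-P'=2\nu_0/\|\nu_0\|_{L^1}$, so that
\[
W(P,P')\gtrsim\frac1\lambda\qquad\text{and}\qquad D_\rr(P,P')\lesssim\frac L{\lambda V}=\lambda^{-d/2}\sqrt L .
\]

(ii) Let $(\tau_j,\varphi_j)_{j\ge1}$ list every pair of rational numbers infinitely often. Put $\rr=0$ on $(0,2)$, and $\rr(s)=\cos(\tau_j(s-4j)+\varphi_j)$ on $[4j-2,4j+2)$. Let $\mu=P-P'$ with $P,P'\in\PB$. As $j\to\infty$ along the indices with $(\tau_j,\varphi_j)=(\tau,\varphi)$,
\[
\ps\theta{K_\rr*\mu(4j\theta)}\to\int\cos(\varphi-\tau\ps\theta z)\,d\mu(z)={\rm Re}\big(e^{i\varphi}\hat\mu(\tau\theta)\big).
\]
Hence $D_\rr(P,P')\ge\sup|\hat\mu|$. The integral of $(1+\|\xi\|)^{-2}$ over $B(0,C_0/w)$ is $O(w^{2-d})$ if $d\ge3$, and $O(\log(e/w))$ if $d=2$. Lemma~\ref{LemSmooth} now gives the result.\qed

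\subsection{Proofs for Section \ref{sec:Stat}}

\begin{proof}[Proof of Corollary \ref{CorQuant}]
Assume \eqref{eq:Dini}. Take $\rr$ and $R$ from Theorem~\ref{TheorCk}(ii), and let $\alpha=\rr(R+1)<1$. For $\|x\|\le R$, the vector $v=F_P^\rr(x)$ has norm at most $\alpha$. Since $K_\rr$ is Lipschitz,
\[
\|F_P^\rr(x)-F_{P'}^\rr(x)\|=\|F_{P'}^\rr(Q_{P'}^\rr(v))-F_{P'}^\rr(Q_P^\rr(v))\|\lesssim\|Q_{P'}^\rr(v)-Q_P^\rr(v)\| .
\]
This proves that \eqref{eq:Dini} is sufficient.

Now let $\rr\in\RRR$ and $\alpha\in(0,1)$ be arbitrary. For $P\in\PB$ and $s>1$, we have $\ps\theta{F_P^\rr(s\theta)}\ge\rr(s-1)(s-1)/(s+1)$, which tends to $1$ as $s\to\infty$. So all points with $\|F_P^\rr(x)\|\le\alpha$ lie in a ball $B(0,R')$ that does not depend on $P$. Since $d\ge2$, the field $K_\rr$ has the locally integrable weak derivative \eqref{eq:Jac}. It follows that $\nabla F_U^\rr=\nabla K_\rr*U$ is continuous and positive definite. Thus $\|x-x'\|\lesssim\|F_U^\rr(x)-F_U^\rr(x')\|$ on $B(0,R')$.

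Let $P'\in\PB$ be absolutely continuous and let $\|v\|\le\alpha$. Taking $x=Q_U^\rr(v)$ and $x'=Q_{P'}^\rr(v)$, we get
\[
\|Q_U^\rr(v)-Q_{P'}^\rr(v)\|\lesssim\|F_{P'}^\rr(x')-F_U^\rr(x')\|\le D_\rr(U,P').
\]
Applied to the pairs in \eqref{eq:Pairs}, this shows that \eqref{eq:Dini} is necessary. Applied to the pairs from Step~2 of the proof of Theorem~\ref{TheorSmooth}, it gives the claim for $\rr\equiv1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorConf}]
Any $\rr\in\RRR$ is the distribution function of a probability measure on $[0,\infty)$. So $K_\rr$ is a mixture of the fields $\mathbb I[\|x\|>s]\,x/\|x\|$, $s\ge0$. The functions
\[
z\mapsto\mathbb I[\|x-z\|>s]\,\frac{x_i-z_i}{\|x-z\|},\qquad x\in\R^d,\ s\ge0,\ 1\le i\le d,
\]
are bounded by $1$, and their subgraphs are semialgebraic sets of bounded complexity. They therefore form a Vapnik--Chervonenkis class. Over such a class, the expected supremum of $|\int f\,d(P_n-P)|$ is $O(n^{-1/2})$, uniformly in $P$ \citep[Theorems 2.6.7 and 2.14.1]{vdVW96}. Hence $\E\,D_\rr(P_n,P)\le C_d/\sqrt n$.

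Part (i) follows from Markov's inequality and the triangle inequality. For (ii), take $P,P'\in\PB$ with $W(P,P')\ge w$ and $D_\rr(P,P')\le t/(2\sqrt n)$. With probability at least $1-2C_d/t$ we have $D_\rr(P_n,P)\le t/(2\sqrt n)$, and then $\mathcal C_n$ contains both $P$ and $P'$.
\end{proof}

\end{document}
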